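# On the Number of Projections Needed to Solve a Random Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear program $\min\{e^Tx : Ax=Ae,\ x\ge0\}$, where $A$ is an $m\times n$ standard Gaussian matrix and $n=2m$. We study methods that work in exact arithmetic and use $A$ only through projections onto the null spaces of its diagonal scalings. With probability tending to one, $\Theta(\ln n)$ projections are necessary and sufficient to find the optimal basis. Necessity holds for every choice of scalings, search directions, step sizes and lower bound updates. Sufficiency is shown by a combined phase 1–phase 2 method that does not stay in the interior.

## 1. Introduction

Most of the work in a projective or other interior-point method goes into projecting vectors onto the null space of a scaled constraint matrix. The methods differ in what they do with these projections. Todd and Wang [16] compared the directions and lower bound updates of de Ghellinck and Vial, Anstreicher, Todd and Fraley. On nondegenerate random problems with twice as many variables as equations, the better combinations were hard to tell apart. Their average iteration counts rose from about 17.5 to about 23 as the number of variables went from 100 to 800.

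Todd and Wang also observed that a lower bound can be strengthened using any number of further projected vectors. This raises a question: could a cleverer use of projections do much better, and how few are needed? We answer it, up to a constant factor, for one of Todd's random models [15].

Let $n=2m$, let $A\in\mathbb R^{m\times n}$ have independent standard normal entries, and let $e$ be the vector of ones. The problems are

$$\text{(P)}\quad \min\{e^Tx: Ax=Ae,\ x\ge0\},\qquad \text{(D)}\quad \max\{(Ae)^Ty: A^Ty+s=e,\ s\ge0\}.$$

If $W$ is the null space of $A$, their equations say that $x\in e+W$ and $s\in e+W^\perp$. Almost surely any $m$ columns of $A$ are independent and all basic solutions are nondegenerate. There is then a unique optimal pair $(x^*,s^*)$, with supports $B^*$ and $N^*$.

To make a *projection* is to choose a positive diagonal matrix $X$ and a vector $f$, and to receive the unique pair with

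$$x\in W,\qquad s\in W^\perp,\qquad X^{-1}x+Xs=f. \tag{1}$$

Thus $X^{-1}x$ is the orthogonal projection of $f$ onto the null space of $AX$. A *projection method* learns about $A$ only in this way. It may choose each $(X,f)$ by any measurable, possibly randomized, rule from the earlier answers. It ends by naming a set $\hat B$, and it *misclassifies* the indices in $\hat B\,\triangle\,B^*$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that each of the following holds for* (P) *and* (D) *with probability $1-o(1)$ as $n\to\infty$.*

*(a) A projection method that makes $k\le c\ln n$ projections misclassifies at least $C^{-(k+1)}n$ indices. Moreover, $x^*-e$ and $s^*-e$ are at distance at least $C^{-(k+1)}\sqrt n$ from the spans of the vectors $x$ and $s$, respectively, that it has received. The $o(1)$ term is uniform in the method and in $k$.*

*(b) A certain deterministic projection method finds $B^*$ with at most $C\ln n$ projections and polynomially many other arithmetic operations.*

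The algorithms of [16] make a bounded number of projections per iteration, from any fixed starting point. Indeed, their homogenizing and artificial columns are known combinations of the columns of $A$, so they enlarge the null space by two known vectors. By part (a), these algorithms need $\Omega(\ln n)$ iterations to identify $B^*$. No change of direction or lower bound update avoids this, even one that reuses all earlier projections, unless the number of projections per iteration is unbounded.

Section 2 describes what is known about the optimal solution after a few projections. Section 3 proves part (a), and section 4 proves part (b). The constants are large, and we do not offer the method as a practical one. We prove nothing about other distributions, including those of the test problems in [16].

We end this introduction with related work. Logarithmic growth of iteration counts is an old empirical observation [12]. The published bounds we know for random models are of order $\sqrt n\ln n$ [18] and $n\ln n$ [3]. Mizuno, Todd and Ye [13] obtained logarithmic "anticipated" bounds by treating the subspace as freshly random at each iteration. That is a heuristic, and Lemma 2.1 is a rigorous substitute for it.

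The lower bounds of Todd and Ye [17] and Allamigeon et al. [1] concern constructed instances and restricted classes of steps. The method of [2] is optimal among path-following methods up to a polynomial factor. Conditioning on earlier answers is familiar for algorithms that use matrix–vector products [4, 14], and gives lower bounds for them [6]. A projection is more powerful, since a single one with the right scaling gives the solution to any accuracy.

## 2. What the projections reveal

Throughout, $n$ is large, and $c,C$ are positive absolute constants that may change from line to line. The componentwise product is written $\circ$. Put $\gamma=x^*+s^*$. Since $x^*-e\perp s^*-e$, we have $e^T\gamma=n$.

By fixing its random choices, we may suppose the method deterministic. Consider its *history* after $t\le\ln n$ projections. Let $V\subset W$ and $U\subset W^\perp$ be the spans of the answers. If $f\in X^{-1}V+XU$, the next answer is already known, so we may exclude such queries. Then almost surely $\dim V=\dim U=t$. Put

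$$H=(V+U)^\perp,\qquad M=m-t,\qquad E=\operatorname{span}(e)+V+U,$$

$$w_x=P_H(x^*-e),\qquad w_s=P_H(s^*-e),$$

where $P_H$ is the orthogonal projector onto $H$. Then $x^*-w_x\in e+V$, $s^*-w_s\in e+U$, and $w_x\perp w_s$.

Let $\mathbb P_0$ be the uniform law on the $m$-dimensional subspaces with $V\subset W\subset U^\perp$. Under it, $W\cap H$ is a uniformly distributed $M$-dimensional subspace of the $2M$-dimensional space $H$.

**Lemma 2.1.** *The conditional law of $W$ given the history is equivalent to $\mathbb P_0$, and for every event $\Omega$,*

$$\mathbb P(\Omega\mid\text{history})\le n^{Ct^2}\,\mathbb P_0(\Omega)^{1/2}.$$

*Proof.* Let $J_X(W)=\det(Y^TX^{-2}Y)$, where the columns of $Y$ are an orthonormal basis of $W$. We first show that the conditional density is proportional to $\prod_{j\le t}J_{X_j}(W)$, where the $X_j$ are the scalings used.

The inner product $x^TX^{-2}x'$ induces an inner product on $U^\perp/V$. Let $\mathbb P_X$ be the law under which $W/V$ is uniform for that inner product. Its density with respect to $\mathbb P_0$ is proportional to $J_X^{-M}$; this is the matrix angular Gaussian density [8].

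The answer to (1) amounts to the orthogonal projection, in this inner product, of a known vector onto $W/V$. By rotational invariance, conditioning $\mathbb P_X$ on the answer gives the corresponding law for the enlarged $V$ and $U$. With respect to the new $\mathbb P_0$, that law has density proportional to $J_X^{-(M-1)}$. So each projection multiplies the density by a constant times $J_X^{M}J_X^{-(M-1)}=J_X$, as claimed.

Let $\pi$ be a squared Plücker coordinate of $W\cap H$ under $\mathbb P_0$. Apply the Cauchy–Binet formula in an eigenbasis of the induced inner product. It shows that $J=J_X/\mathbb E_0J_X$ is a convex combination of variables distributed as $\pi/\mathbb E\pi$.

If $G$ is an $M\times2M$ Gaussian matrix, the square of one of its maximal minors is distributed as $\pi\det(GG^T)$, with independent factors. It is also a product of independent variables $\chi_1^2,\dots,\chi_M^2$. By Jensen's inequality, for integers $r\geq1$,

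$$\mathbb E\Big(\frac{\pi}{\mathbb E\pi}\Big)^r\le\prod_{i\le M}\prod_{l<r}\Big(1+\frac{2l}i\Big)\le n^{Cr^2},\qquad \mathbb E\ln\frac{\pi}{\mathbb E\pi}\ge\sum_{i\le M}\mathbb E\ln\frac{\chi_i^2}i\ge-C\ln n .$$

By convexity the same bounds hold for $J$. Hölder's inequality gives $\mathbb E_0\prod_jJ_j^2\le n^{Ct^2}$, and Jensen's gives $\mathbb E_0\prod_jJ_j\ge n^{-Ct}$. The Cauchy–Schwarz inequality completes the proof. □

Under $\mathbb P_0$, a balanced difference of $w_x$ and $w_s$ has no strongly preferred direction.

**Lemma 2.2.** *Fix $\omega>0$ and put $r=\omega w_x-w_s/\omega$. If $\Omega$ is a subset of the unit sphere of $H$ with uniform probability $|\Omega|$, then*

$$\mathbb P_0\Big(\frac r{\|r\|}\in\Omega,\ \ \Big|\ln\frac{\omega^2\|w_x\|}{\|w_s\|}\Big|<\frac1n\Big)\le C\sqrt n\,|\Omega| .$$

*Proof.* Fix a basis $B$. Let $x$ range over the vectors supported on $B$ with $x-e\perp U$, and $s$ over those supported off $B$ with $s-e\perp V$. Then $P_H(x-e)$ and $P_H(s-e)$ range over affine spaces

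$$a_B+L\quad\text{and}\quad b_B+L',\qquad a_B\in L',\ b_B\in L, \tag{2}$$

and they determine $x$ and $s$. Here $L$ and $L'$ are orthogonal complements in $H$, each of dimension $M$. This follows from $\mathbb R^n=W\oplus\mathbb R^B$ and the identity

$$x^Ts=(P_Hx)^T(P_Hs)\quad\text{for } x\perp U,\ s\perp V. \tag{3}$$

Almost surely $a_B\ne0$. This is clear for $t=0$. For $a_B$ to vanish after the next projection, the answer $x$ must have $P_Hx\in\operatorname{span}(a_B)+L$, a proper subspace of $H$, and this has probability zero. Likewise $b_B\ne0$.

For a pair $(w_x,w_s)$ in the spaces (2), define $r$ as in the statement and put $p=\omega w_x+w_s/\omega$. Let $R$ be the identity on $L$ and minus the identity on $L'$. Then

$$p=R(r+\nu),\qquad \nu=2(b_B/\omega-\omega a_B)\neq0.$$

The condition $w_x\perp w_s$ says that $\|r+\nu\|=\|r\|$. When it holds, $r+\nu=Sr$, where $S=I-2\hat\nu\hat\nu^T$ and $\hat\nu=\nu/\|\nu\|$. So $p=Or$ for the fixed orthogonal map $O=RS$.

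Let $\Omega_B$ be the set of directions $r/\|r\|$ arising from pairs with $w_x\perp w_s$ and $x+s>0$. These sets are disjoint. Indeed, for pairs belonging to different bases, (3) gives

$$\|p-p'\|^2-\|r-r'\|^2=4(x-x')^T(s-s')<0 .$$

If $r$ and $r'$ had the same direction, we would instead have $\|r-r'\|=\big|\|p\|-\|p'\|\big|\le\|p-p'\|$.

Let $Q=2P_{W\cap H}-I$ on $H$. If $B$ is optimal, then $\xi=r/\|r\|$ lies in $\Omega_B$ and $Q\xi=O\xi$. The second condition in the lemma gives $|\xi^TO\xi|<1/n$. By the coarea (Kac–Rice) formula [5], the expected number of such $\xi$ in a given set is the integral over that set, for the uniform probability, of

$$\varphi(\xi^TO\xi)\;\mathbb E_0[\,\mathcal D\mid Q\xi=O\xi\,]. \tag{4}$$

Here $\varphi$ is the density of $Q\xi$ with respect to the uniform probability, and $\mathcal D\geq0$ is the determinant of $I-O^TQ$ on $\xi^\perp$. The formula applies because $W\mapsto Q\xi$ is a submersion wherever $Q\xi\ne\pm\xi$. Since the $\Omega_B$ are disjoint, it suffices to bound (4) by $C\sqrt n$.

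The variable $(1+\xi^TQ\xi)/2$ has the law $\mathrm{Beta}(M/2,M/2)$. Hence $\varphi(\kappa)\le C(1-\kappa^2)^{-(M-1)/2}\le C$ for $|\kappa|<1/n$.

Next, $I-RQ$ is a rank-one change of $I-O^TQ$, whose adjugate is $\mathcal D\xi\xi^T$. Therefore

$$2(\hat\nu^T\xi)^2\mathcal D=\det(I-RQ)=4^M\langle W\cap H,L'\rangle^2,$$

where subspaces are identified with unit $M$-vectors. The second equality follows by taking principal angles.

Given $Q\xi=O\xi$, the space $W\cap H$ is spanned by $w=(\xi+O\xi)/\|\xi+O\xi\|$ and a uniform $(M-1)$-dimensional subspace of $\{\xi,O\xi\}^\perp$. The Plücker coordinates of the latter are orthogonal in $L^2$ and have equal second moments. So the conditional mean of $\langle W\cap H,L'\rangle^2$ is at most $\|P_{L'}w\|^2/\binom{2M-2}{M-1}$. Finally, $\xi+R\xi\in L$ gives $\|P_{L'}w\|\le2|\hat\nu^T\xi|$. The conditional mean of $\mathcal D$ is thus at most $2\cdot4^M/\binom{2M-2}{M-1}\le C\sqrt n$. □

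**Corollary 2.3.** *Let $\mathcal T\subset\mathbb R^n$ be determined by the history and have standard Gaussian measure at least $1-\exp(-\frac13\ln^4n)$. Outside an event of probability $1/n$, the following holds. If $t=0$ or $\min_i\gamma_i\ge n^{-2}$, there are $a,b>0$ and $z\in\mathcal T$ with*

$$\frac{w_x}a-\frac{w_s}b=P_Hz,\qquad \frac12\le\frac{\|w_x\|/a}{\|w_s\|/b}\le2 . \tag{5}$$

*Proof.* We first confine $\ln(\|w_s\|/\|w_x\|)$ to a few known intervals. Both norms are at most $2n$. If both are at least $n^{-3}$, as they are when $t=0$, the logarithm lies in $[-n,n]$.

Otherwise $B^*$ or $N^*$ has the form $\{i:u_i>n^{-3}\}$ with $u\in E$. This leaves at most $n^{C(t+1)}$ candidate bases. For each candidate $B$, the line in which $W$ meets $\operatorname{span}(a_B)+L$ is uniformly distributed under $\mathbb P_0$. So its basic solution has $1\le\|w_x\|/\|a_B\|\le \exp(n)$, except with probability $\exp(-n/2)$. The same holds for the dual. The logarithm is then within $n$ of $\ln(\|b_B\|/\|a_B\|)$.

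Apply Lemma 2.2 with $\ln\omega^2$ on a grid of spacing $1/n$ in each of these intervals. Take for $\Omega$ the set of directions that are not the direction of $P_Hz$ for any $z\in\mathcal T$. The total $\mathbb P_0$-probability of failure is at most $n^{C(t+1)}\exp(-\frac13\ln^4n)$. Now use Lemma 2.1. □

To conclude the section we record how the components of the optimal solution are distributed. Put $d_*=\sqrt{\ln n}$.

**Lemma 2.4.** *With probability $1-o(1)$, we have $\|\gamma\|^2\le Cn$ and $\min_i\gamma_i\ge n^{-2}$, and for every $d\in[d_*,n]$ each of $B^*$ and $N^*$ contains between $cd$ and $Cd$ indices with $\gamma_i<d/n$.*

*Proof.* Apply Corollary 2.3 with $t=0$. Let $\mathcal T$ require that the two middle order statistics of $z$, and the first two sample moments of $z^+$ and $z^-$, be within $n^{-1/4}$ of their limits. Then

$$x^*=a(z+ue)^+,\qquad s^*=b(z+ue)^-,\qquad u=1/a-1/b.$$

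Since $|B^*|=m$, we have $u=o(1)$. Since $e^T\gamma=n$, both $a$ and $b$ tend to $\sqrt{\pi/2}$. Hence on each of $B^*$ and $N^*$, the averages of $\gamma_i$ and $\gamma_i^2$ tend to $1$ and $\pi/2$.

Condition on $B^*$ and on these averages. The law of $A$ is invariant under the rotations of $\mathbb R^{B^*}$ that fix $e$. So $\gamma_{B^*}$ is uniform on the positive vectors with the given averages. This is the law of independent variables with density proportional to $\exp(\lambda_1y-\lambda_2y^2)$ on $y>0$, conditioned on their sum and sum of squares. Choose $(\lambda_1,\lambda_2)$ near $(0,1/\pi)$ so that the conditioning is at the mean.

The pair of sums has a bounded density once there are three terms. The local limit theorem for densities therefore holds, uniformly near these parameters. It bounds that density by $C/m$ for at least $\lfloor m/2\rfloor$ terms, and from below by $c/m$ at the mean for $m$ terms. So, as in [10], either half of the coordinates of $\gamma_{B^*}$ has a joint density at most $C$ times the product density. The same holds for $N^*$. Chernoff bounds at dyadic values of $d$, and a union bound for the minimum, give the result. □

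## 3. How many projections are necessary

Our aim here is Theorem 1.1(a). Suppose the solution is known to accuracy $\varepsilon$ per component. Then about $\varepsilon n$ small components are unpredictable, and one linear system such as (1) must miss them by about $\varepsilon$ each. We show that the new error cannot be concentrated on those components. It is therefore still of order $\varepsilon$ overall.

Fix a history and let $(X,f)$ be the next query. If the method has stopped, take $f=0$ and let $X_{ii}$ be 2 on $\hat B$ and 1 elsewhere. A *level set* is a set $\{i:X_{ii}<\lambda\}$ with $0\le\lambda\le\infty$. Put

$$E^+=E+X^2E+X^{-2}E+\operatorname{span}(Xf,X^{-1}f).$$

This space has dimension $O(\ln n)$. Call $z$ *typical* if it has the following three properties.

(T1) $\|z\|_\infty\le\ln^2n$ and $n/2\le\|P_Hz\|^2\le2n$.

(T2) If $\sigma\in\{\pm1\}^n$ is the sign vector of a member of $E$, with $\operatorname{sign}0=1$, the projection of $z$ onto $E+\sigma\circ E$ has norm at most $\ln^3n$.

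(T3) Take any Boolean combination of at most twelve conditions on an index $i$. Each condition is membership in a level set, a comparison of $u_i$ with $0$, or a comparison of $z_i$ with $u_i$, for some $u\in E^+$. Then the number of indices satisfying the combination is within $n^{3/5}$ of its mean for a standard Gaussian vector.

There are only $n^{O(\ln n)}$ subspaces in (T2). The class of conditions in (T3) has growth function $n^{O(\ln n)}$ on $2n$ points. Gaussian tail bounds and the Vapnik–Chervonenkis inequality therefore show that the typical vectors form an admissible set $\mathcal T$ for Corollary 2.3.

**Lemma 3.1.** *Assume the conclusions of Lemma 2.4, and let* (5) *hold with $z$ typical. Put $\varepsilon=\max(a,b,n^{-1/3})$.*

*(a) For every $\rho\ge\varepsilon$,*

$$\sum_{i:\gamma_i\le\rho}\big(|(w_x)_i|+|(w_s)_i|\big)^2\le C\varepsilon^2\rho n .$$

*(b) Suppose $\varepsilon>n^{-1/3}$. Then $\min(a,b)\ge c\varepsilon$. Moreover, for every level set $I$ and all $v,v'\in E^+$, at least $c\varepsilon n$ indices have $\gamma_i\le\varepsilon$ and satisfy one of*

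$$i\in I\cap B^*,\ \ |\gamma_i-v_i|\ge c\varepsilon;\qquad\qquad i\in N^*\setminus I,\ \ |\gamma_i-v_i'|\ge c\varepsilon .$$

*Proof.* By (5) and (T1), $\|w_x\|$ and $\|w_s\|$ are within constant factors of $a\sqrt n$ and $b\sqrt n$. In particular $\varepsilon\le C$. Also

$$y:=x^*/a-s^*/b=u+z\quad\text{for some }u\in E.$$

Let $D_i$ be the distance from $u_i$ to the interval $[-\rho/b,\rho/a]$. If $D_i\le l$ and $|z_i|\le1$, then $\gamma_i\le(l+2)\rho$. By (T3) and Lemma 2.4, at most $C(l+1)\rho n$ indices have $D_i\le l$. A second use of (T3) gives, for all $l\ge0$,

$$\#\{i:|z_i|\ge\max(l,D_i)\}\le C\exp(-l^2/4)\,\rho n+n^{3/5}. \tag{6}$$

Multiplying by $2l$ and integrating over $0\le l\le\ln^2n$, we obtain

$$\sum_{i:|z_i|\ge D_i}z_i^2\le C\rho n . \tag{7}$$

This sum includes every index with $\gamma_i\le\rho$, and every index with $|z_i|\ge|u_i|$.

(a) Let $\sigma$ be the sign vector of $u$, and write $|y|=\sigma\circ y+\zeta$. Then $0\le\zeta_i\le2|z_i|$, and $\zeta_i=0$ unless $|z_i|\ge|u_i|$. For some $p\in E$,

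$$\frac{w_x}a+\frac{w_s}b=|y|-p=\sigma\circ z+g,\qquad g=(\sigma\circ u-p)+\zeta .$$

Since $w_x\perp w_s$, the left side has norm $\|P_Hz\|\le\|z\|$. Using (T2) and (7), we find

$$\|g\|^2\le-2(\sigma\circ z)^Tg\le2\ln^3n\,(\|g\|+\|\zeta\|)+C\rho n .$$

Hence $\|g\|^2\le C\rho n$. Now

$$|(w_x)_i|+|(w_s)_i|\le\varepsilon\max\big(|(P_Hz)_i|,\ |z_i|+|g_i|\big),$$

and $\|z-P_Hz\|\le\ln^3n$. So (7) gives (a).

(b) By symmetry let $a=\varepsilon$. By Lemma 2.4, at least $c\varepsilon n$ indices have $0<y_i<1$. Apply (6) with $\rho=\varepsilon$ and $l$ a large constant. At least half of these indices have $|z_i|<l$, so the set $K=\{i:|u_i|\le l+1\}$ has at least $c\varepsilon n$ elements.

By (T3), a constant fraction of $K$ has $-1<y_i<0$, and so $\gamma_i<b$. Lemma 2.4 now gives $b\ge c\varepsilon$.

Finally, consider the following condition on $i\in K$:

- if $i\in I$, then $0<y_i<1$ and $|y_i-v_i/a|\ge\frac14$;
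- if $i\notin I$, then $-1<y_i<0$ and $|y_i+v_i'/b|\ge\frac14$.

For each $i\in K$ its Gaussian probability is at least $c$. By (T3) it holds for at least $c\varepsilon n$ indices, and these have the required properties. □

*Proof of Theorem 1.1(a).* With probability $1-o(1)$, Lemma 2.4 applies and (5) holds with a typical $z$ at every time $t\le k$. Let $\varepsilon_t$ be the value of $\varepsilon$ at time $t$. Since $\|x^*-e\|\ge\sqrt m$, we have $\varepsilon_0\ge c$. We claim that

$$\varepsilon_{t+1}\ge c\,\varepsilon_t\quad\text{whenever }\varepsilon_t>n^{-1/3}. \tag{8}$$

We may assume $\varepsilon_{t+1}\le\varepsilon_t$. Let $(x,s)$ be the answer to the query made at time $t$, and let $w_x',w_s'$ be the errors at time $t+1$. For some $\bar x,\bar s$ in the space $E$ of time $t$, and some scalars $\alpha,\beta$,

$$x^*=\bar x+\alpha x+w_x',\qquad s^*=\bar s+\beta s+w_s' .$$

Substituting in (1) gives

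$$\beta X^{-1}(x^*-\bar x-w_x')+\alpha X(s^*-\bar s-w_s')=\alpha\beta f .$$

Suppose $(\alpha,\beta)\ne0$, and let $I=\{i:|\alpha|X_{ii}^2<|\beta|\}$. For $i\in I\cap B^*$, divide the $i$th equation by $\beta/X_{ii}$. This yields

$$|\gamma_i-v_i|\le|(w_x')_i|+|(w_s')_i|,\qquad v=\bar x+(\alpha/\beta)X^2\bar s+\alpha Xf .$$

For $i\in N^*\setminus I$ the same bound holds with $v'=\bar s+(\beta/\alpha)X^{-2}\bar x+\beta X^{-1}f$. If just one of $\alpha,\beta$ vanishes, the undefined vector is not needed. If both vanish, take $v=\bar x$, $v'=\bar s$ and any level set $I$.

In all cases $v,v'\in E^+$. Apply Lemma 3.1(b) at time $t$, and Lemma 3.1(a) at time $t+1$ with $\rho=\varepsilon_t$:

$$c\,\varepsilon_t^3n\le\sum_{i:\gamma_i\le\varepsilon_t}\big(|(w_x')_i|+|(w_s')_i|\big)^2\le C\varepsilon_{t+1}^2\varepsilon_tn .$$

This proves (8).

If $k$ is at most a small multiple of $\ln n$, then $\varepsilon_k\ge c^{k+1}>n^{-1/3}$. Apply Lemma 3.1(b) at time $k$, with $I$ the complement of $\hat B$. It gives $c\varepsilon_kn$ misclassified indices. It also gives $\|w_x\|,\|w_s\|\ge c\varepsilon_k\sqrt n$, which is the assertion about distances. □

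## 4. A method that attains the bound

We now prove Theorem 1.1(b). The method fixes the variables whose status looks clear and solves the remaining problem roughly, by a damped Peaceman–Rachford iteration [11]. Some variables will have been fixed wrongly. It corrects most of these errors by releasing the fixed indices at which a sign constraint is violated, in the spirit of Clarkson [9].

In this section all primal and dual vectors are multiplied by $n$. Thus Lemma 2.4 says that the number of indices with $\gamma_i<d$ is of order $d$.

For $\Delta=(\Delta x,\Delta s)\in W\times W^\perp$, define two vectors in $\mathbb R^n$ and a scalar:

$$h=(\Delta x_{B^*},\Delta s_{N^*}),\qquad q=(\Delta s_{B^*},\Delta x_{N^*}),\qquad \tau=\|\Delta\|/\sqrt n .$$

Then $h^Tq=0$, and $q$ determines $\Delta$. We write $|\Delta_i|=|h_i|+|q_i|$, and say that $\Delta$ is *carried by* $F$ if $q$ is supported on $F$.

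Call $F$ *$d$-small* if $\sum_{i\in F}\gamma_i\le d^2$. For $d\ge d_*$, Lemma 2.4 has three consequences:

- a $d$-small set has at most $Cd$ elements;
- the number of $d$-small sets is at most $\exp(d)\prod_i(1+\exp(-\gamma_i/d))\le\exp(Cd)$;
- a set with $\|\gamma_F\|^2\le d^3$ is $Cd$-small.

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1)$ such that, with probability $1-o(1)$, the following hold for all $d\ge d_*$.*

*(a) If $F$ and $F'$ are $d$-small and $\Delta$ is carried by $F$, then $\sum_{i\in F'}|\Delta_i|^2\le Cd\tau^2$.*

*(b) Let $d_*\le d'\le\min(d,c_0n)$, and let $\bar q$ have $d$-small support. There is a $\Delta$ whose vector $q$ agrees with $\bar q$ outside $\{i:\gamma_i<d'\}$ and which has $\tau\le C'\|\bar q\|/\sqrt d$. Here $C'$ depends only on $d/d'$.*

*(c) If $d_*/c_0\le d\le n$ and $\Delta$ is carried by a $c_0d$-small set, then at least $c_0d$ indices have $\gamma_i<d$ and $h_i\le-c_0\tau$.*

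*Proof.* For a fixed basis $B$ with complement $N$, the matrix $T=A_B^{-1}A_N$ has density proportional to $\det(I+T^TT)^{-m}$. We have $\Delta x_B=-T\Delta x_N$ and $\Delta s_N=T^T\Delta s_B$. In orthonormal bases beginning with $e/\sqrt m$, write

$$T=\begin{pmatrix}t&\beta^T\\ \alpha&T'\end{pmatrix},\qquad T'=\frac{t\alpha\beta^T}{1+t^2}+\Big(I+\frac{\alpha\alpha^T}{1+t^2}\Big)^{1/2}T''\Big(I+\frac{\beta\beta^T}{1+t^2}\Big)^{1/2}.$$

The basic solutions are $n(e+Te)$ and $n(e-T^Te)$. So conditioning on $B^*=B$ and on $\gamma$ is conditioning on $(t,\alpha,\beta)$, and these are bounded by Lemma 2.4.

Take the Schur complement of the two $e$-coordinates in $\begin{pmatrix}I&T\\-T^T&I\end{pmatrix}$. This shows that the conditional density of $T''$ is proportional to $\det(I+T''^TT'')^{-m}$, a matrix $t$ distribution. By its standard representation [19, chapter 4], the restriction of $T''$ to a fixed $k$-dimensional space is distributed as $G(\hat G^T\hat G)^{-1/2}$. Here $G$ and $\hat G$ are independent Gaussian matrices with $k$ columns, and with $m-1$ and $k+2$ rows.

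We may therefore write

$$T=T_0+\Lambda T''\iota ,$$

where $T_0$, $\Lambda$ and $\iota:\mathbb R^N\to e^\perp$ are fixed and bounded, and $\Lambda-I$ has rank at most one. Also $\|\iota q\|\ge\|q\|/\sqrt2$ if $q$ has at most $m/2$ nonzero entries.

We treat the primal part of $\Delta$; the dual part is symmetric. It suffices to consider dyadic $d$ and $d'$. We may also take $d\le Cn$, since beyond that every set is $d$-small.

Fix a $d$-small $F\subset N$ and use the representation on $\iota(\mathbb R^F)$. Write $G=P_{e^\perp}G_1$, with $G_1$ Gaussian with $m$ rows. For $q\in\mathbb R^F$ put $v=(\hat G^T\hat G)^{-1/2}\iota q$. Then

$$h+G_1v=-T_0q+(I-\Lambda P_{e^\perp})G_1v ,$$

and the matrix in parentheses is bounded, of rank at most two. If $d\le cn$, the usual bounds on Gaussian singular values give, for all $q\in\mathbb R^F$ and a fixed $d$-small $F'\subset B$,

$$\|q\|+\|h+G_1v\|+\|(G_1v)_{F'}\|\le C\sqrt d\,\|v\|,\qquad c\|v\|\le\tau\le C\|v\| . \tag{9}$$

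The failure probability is at most $\exp(-C''d)$, where $C''$ can be made as large as we wish by adjusting the constants. A union bound over $F$, $F'$ and $d$ proves (a) for $d\le cn$. For larger $d$, (a) is trivial.

For (c), use whichever of the primal and dual parts has the larger norm; say it is the primal part. At least $cd$ rows of $G_1$ have $\gamma_i<d$. For a fixed unit vector $v$, at least a quarter of them have $(G_1v)_i\ge\frac12$, except with probability $\exp(-cd)$. If $c_0$ is small, this survives a union bound over all $c_0d$-small sets $F$ and over a net of unit vectors of small constant mesh.

These rows form a matrix of norm at most $C\sqrt d$. So for every $v$, an eighth of them have $(G_1v)_i\ge\|v\|/4$. By (9), applied at level $c_0d$, replacing $-G_1v$ by $h$ changes at most $Cc_0d$ entries by more than $\|v\|/8$. This proves (c).

For (b), let $F_0=\{i\in N:\gamma_i<d'\}$, so that $cd'\le|F_0|\le m/2$. Enlarge $F$ to contain $F_0$. Let $\Pi$ project $\iota(\mathbb R^F)$ onto the orthogonal complement of $\iota(\mathbb R^{F_0})$ within it. On the range of $\Pi$, the Gaussian matrix $\hat G$ has at most $Cd$ rows, and at least $cd'$ more rows than columns. By [7], for small $\kappa$ its least singular value is below $\kappa\sqrt d$ with probability at most $(C\kappa d/d')^{cd'}$. For a suitable $\kappa=\kappa(d/d')$, this allows a union bound over $F$, $d$ and $d'$.

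We can thus solve $\Pi(\hat G^T\hat G)^{1/2}v=\Pi\iota\bar q$ with $\|v\|\le C'\|\bar q\|/\sqrt d$. Then $(\hat G^T\hat G)^{1/2}v=\iota(\bar q+q_0)$ for some $q_0\in\mathbb R^{F_0}$ with $\|q_0\|\le C'\|\bar q\|$. Take $q=\bar q+q_0$. Since $h=-T_0q-\Lambda Gv$ and $\|G\|\le C\sqrt n$, the bound on $\tau$ follows. □

From now on we assume the conclusions of Lemmas 2.4 and 4.1. The rest of the argument is deterministic.

**The inner iteration.** Partition the indices into an active set $R$ and two fixed sets $P$ and $Z$, with $|P|,|Z|\le m$. For $p\in\mathbb R^R$ consider the system

$$x\in ne+W,\quad s\in ne+W^\perp,\quad s_P=0,\quad x_Z=0,\quad x_R+s_R=p . \tag{10}$$

Differences of solutions satisfy $\Delta x_R^T\Delta s_R=0$, and $A$ is in general position. Hence (10) has a unique solution, and $p\mapsto r(p)=x_R-s_R$ is an isometry. Each solution of (10) will cost one projection.

Fix a small $\eta>0$. Start at $p^0=0$ and put $p^{j+1}=(1-\eta)|r(p^j)|$. Stop at the first $l$ with $(1-\eta)^l\le\eta/4$, and write $p=p^l$ and $r=r(p)$. By contraction,

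$$\big\|p-(1-\eta)|r|\big\|\le\tfrac\eta4\|r(0)\|\le\tfrac\eta4(\|r\|+\|p\|).$$

It follows that the left side is at most $\eta\|r\|$, and so $\|p\|\le\|r\|$. Let $\varrho_i=\min(x_i,s_i)$ on $R$ and $\varrho_i=0$ elsewhere. The resulting pair satisfies

$$x^Ts\le0,\qquad\|\varrho\|\le\eta\|x_R-s_R\| . \tag{11}$$

**The method.** Fix a small $\theta>0$. A *round* runs the inner iteration and then moves into $R$ every fixed index with $x_i+s_i<0$. A *stage* consists of $\lceil\theta^{-15/8}\rceil$ rounds.

The stages have levels $d=n,n/2,n/4,\dots$, ending with the first $d\le(\ln n)^{2/3}$. In the first stage all indices are active. Each later stage starts from the last pair $(x,s)$ and sets

$$R=\{i:|x_i-s_i|\le2d\},\qquad P=\{i:x_i-s_i>2d\},\qquad Z=\{i:x_i-s_i<-2d\}. \tag{12}$$

For the analysis, let $S=(P\cap N^*)\cup(Z\cap B^*)$ be the set of wrongly fixed indices. The error $\Delta=(x-x^*,s-s^*)$ of a round is carried by $R\cup S$, and $h_S=-\gamma_S$. The round releases the part $S^-=\{i\in S:q_i<0\}$ of $S$.

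Choose an absolute constant $C_1$ such that $\|\gamma\|^2\le C_1n^3$ and $\sum_{\gamma_i\le4d}\gamma_i^2\le C_1d^3$ for all $d\ge d_*$. We shall maintain

$$\|\gamma_{R\cup S}\|^2\le(C_1+2)d^3,\qquad\sum_{i\in S\,\cup\,\{i\notin R:\ \gamma_i<d\}}\max(\gamma_i,d)^2\le\theta^{5/4}d^3 . \tag{13}$$

For small $\theta$, the second inequality gives $|S|\le\min(|R\cap B^*|,|R\cap N^*|)$, so that $|P|,|Z|\le m$. Below, $c$ and $C$ do not depend on $\theta$ or $\eta$.

**Lemma 4.2.** *Let $\theta$ be sufficiently small, and $\eta$ sufficiently small in terms of $\theta$. If* (13) *holds and a round has $\tau\ge\theta d$, then $\tau^3\le C\|\gamma_{S^-}\|^2$.*

*Proof.* Put $\tau_0=\min(\tau,d)\ge\theta d$. We write $o_\eta$ for a quantity that tends to zero with $\eta$ when $\theta$ is fixed, uniformly in $n$ and $d$. By (11), (13) and Lemma 4.1(a),

$$\|\varrho\|\le C\eta(d+\tau)\sqrt d=o_\eta\,\tau\sqrt{\tau_0}. \tag{14}$$

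*Step 1: an upper bound on $q$.* Let $F=S\cup\{i\in R:q_i\ne\varrho_i\}$. On $F$ we have $h_i=\varrho_i-\gamma_i$, and off $F$ we have $q_i=\varrho_i$.

Apply Lemma 4.1(b) to the part of $q$ off $F$. It gives $\Delta=\Delta'+\Delta^\circ$, where $\Delta'$ is carried by $F\cup\{\gamma_i<\theta d\}$ and $\tau(\Delta^\circ)=o_\eta\tau$. By Lemma 4.1(a), the sum of $|\Delta_i^\circ|^2$ over any $Cd$-small set is $o_\eta\tau^2\tau_0$.

Put $\phi=\max(\tau_0,\|\gamma_F\|^{2/3})\le Cd$. The set carrying $\Delta'$ is $C\phi$-small, so Lemma 4.1(a) gives

$$\|\gamma_F\|^2\le2\|h_F\|^2+2\|\varrho\|^2\le C\phi\tau^2 .$$

Thus $\phi\le C\tau_0$. So $\Delta'$ is carried by a $C\tau_0$-small set, and

$$\|q\|^2\le C\tau^2\tau_0 . \tag{15}$$

*Step 2: a lower bound on $q$.* We claim that

$$\sum_i\gamma_i|q_i|\ge c\,\tau\tau_0^2 . \tag{16}$$

Replacing $q$ by the vector $q'$ of $\Delta'$ changes the sum by $o_\eta\tau\tau_0^2$. So suppose that $\sum_i\gamma_i|q_i'|\le\delta'\tau\tau_0^2$, and put

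$$F''=\{i:\gamma_i<\delta\tau_0\}\cup\{i:|q_i'|>\tau\},\qquad d''=c_0\tau_0/8 .$$

Here $\delta$ and then $\delta'$ are small absolute constants. The sum of $\gamma_i$ over $F''$ is at most $(C\delta^2+\delta')\tau_0^2$, so $F''$ is $c_0d''$-small. The part of $q'$ off $F''$ has squared norm at most $(\delta'/\delta)\tau^2\tau_0$.

Apply Lemma 4.1(b) to that part, at the levels $C\tau_0$ and $\delta\tau_0$. We obtain $\Delta'=\Delta''+\Delta^\dagger$, where $\Delta''$ is carried by $F''$ and $\tau(\Delta^\dagger)/\tau$ tends to zero with $\delta'$. In particular $\tau(\Delta'')\ge\tau/2$.

By Lemma 4.1(c), at least $c_0d''$ indices have $\gamma_i<d''$ and $h_i''\le-c_0\tau/2$. By Lemma 4.1(a), if $\delta'$ and $\eta$ are small, adding $\Delta^\dagger+\Delta^\circ$ changes at most half of these entries by more than $c_0\tau/4$. Hence at least $c\tau_0\geq c\theta d$ indices have

$$\gamma_i<d\quad\text{and}\quad\gamma_i+h_i\le-c_0\tau/8 .$$

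By (13), at most $\theta^{5/4}d$ of them lie outside $R$, which is fewer than half. The others have $\varrho_i\le-c_0\tau/8$. This contradicts (14) and proves (16).

*Step 3: the released indices.* Since $h^Tq=0$, (11) gives $\gamma^Tq=x^Ts\le0$. A negative $q_i$ with $i\in R$ has $|q_i|\le|\varrho_i|$. Therefore

$$\sum_i\gamma_i|q_i|\le2\|\gamma_R\|\,\|\varrho\|+2\|\gamma_{S^-}\|\,\|q\| .$$

The first term on the right is $o_\eta\tau\tau_0^2$. By (15) and (16), $\tau_0^3\le C\|\gamma_{S^-}\|^2$. By (13) this is less than $d^3$, so $\tau_0=\tau$. □

*Proof of Theorem 1.1(b).* Consider a round in which (13) holds. Lemma 4.2 gives $\tau\le d$. Let $O=\{i:|\Delta_i|\ge\gamma_i/2\}$ and $\phi=\max(d,\|\gamma_O\|^{2/3})$. Lemma 4.1(a) gives $\|\gamma_O\|^2\le C\phi\tau^2$, so $\phi\le Cd$ and

$$\sum_{i\in O}|\Delta_i|^2\le Cd\tau^2 . \tag{17}$$

Every released index lies in $O$.

Suppose a stage starts with (13), and with $C_1+1$ in place of $C_1+2$. The second inequality persists, since $R$ only grows. As long as the first one holds, Lemma 4.2 applies.

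The sets $S^-$ of different rounds are disjoint. So the rounds with $\tau\ge\theta d$ satisfy $\sum\tau^3\le C\theta^{5/4}d^3$. There are thus at most $C\theta^{-7/4}$ of them, and they have $\sum\tau^2\le C\theta^{1/4}d^2$. The other rounds have $\sum\tau^2\le2\theta^{1/8}d^2$. By (17), the released indices add at most $C\theta^{1/8}d^3\le d^3$ to $\|\gamma_{R\cup S}\|^2$. Hence (13) holds throughout the stage.

The stage has more than $C\theta^{-7/4}$ rounds, so one of them has $\tau<\theta d$. In that round $\|\gamma_S\|^2=\|h_S\|^2\le C\theta^2d^3$. Afterwards $S$ only shrinks. By Lemma 4.2 the last round has $\tau\le C\theta^{2/3}d$, and so

$$\sum_{i\in O}|\Delta_i|^2\le C\theta^{4/3}d^3 . \tag{18}$$

Now form the partition (12) at level $d'=d/2$. Consider the indices that are wrongly fixed, or fixed with $\gamma_i<d'$, or active with $\gamma_i>4d'$. Each has $|\Delta_i|\ge\max(\gamma_i,d')/2$. Since $4/3>5/4$, (18) shows that the next stage starts as required when $\theta$ is small.

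After the last stage, (18) gives $|\Delta_i|<\ln n$ on $O$. Form the partition (12) once more, with threshold $\ln n$ in place of $2d$. No index is wrongly fixed, and $R\subset\{i:\gamma_i\le2\ln n\}$, so $|R|=O(\ln n)$.

Solving (10) for $|R|+1$ values of $p$ determines the affine map $p\mapsto(x,s)$. At most $2^{|R|}=n^{O(1)}$ bases contain $P$ and avoid $Z$, and this map gives their basic solutions. We output the one whose primal and dual basic solutions are feasible, which is $B^*$. In all, (10) has been solved $O(\ln n)$ times.

It remains to express (10) as a projection. Let $X_{ii}$ be $1$, $\nu$ and $1/\nu$ on $R$, $Z$ and $P$. Replace the last three conditions of (10) by $X^{-1}x+Xs=(p,0,0)$. After subtracting $ne$ from $x$ and $s$, this is an instance of (1). Its solution tends to that of (10) as $\nu\to0$.

The method makes finitely many comparisons, and the analysis above holds however ties are broken. Any sequence of runs with $\nu\to0$ therefore has a subsequence that makes the same decisions and converges to a run covered by the analysis. So, on each instance under consideration, the output is $B^*$ for all sufficiently small $\nu$. A value of $\nu$ depending only on $n$ loses at most $1/n$ in probability. □

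To conclude, note that (18) also controls the intermediate stages. After the stage of level $d$, the signs of $x-s$ misclassify $O(d)$ indices. Together with part (a), this shows that the least number of misclassified indices attainable with $k$ projections is $n\exp(-\Theta(k))$, with probability $1-o(1)$, for $k$ between a large constant and $c\ln n$. We do not know whether a method that keeps its iterates strictly positive can attain this rate.
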